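\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\RPP}{\mathbb R_{++}}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cdom}{\overline{\dom}\,}

\begin{document}

\title{Bregman--Moreau asymptotics from a single penalty lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
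Moreau's envelope dates from 1962 and Bregman's distance from 1967.
Combining the two produces a left and a right envelope, each with its own
proximity operator. In 2018, Bauschke, Dao and Lindstrom described how these
objects behave when the parameter tends to $0$ and when it tends to $+\infty$.
We deduce both limits, for both envelopes, from one elementary lemma on the
minimizers of $g+th$: one limit turns into the other when the function and the
distance exchange roles. The proof uses no subdifferential, optimality
condition, affine minorant, Hessian or joint convexity. We also give a direct
proof of their theorem on minimizers. Examples show that the two asymptotic
theorems need domain conditions that are absent from the original statements.
\end{abstract}

\section{Introduction}

Our setting is the Euclidean space $X:=\RR^J$, together with a
kernel\footnote{We write $\Gamma_0(X)$ for the proper lower semicontinuous
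convex functions on $X$, and $\RPP:=\left]0,+\infty\right[$. A function is
\emph{coercive} if its lower level sets are bounded. The arrows $\uparrow$ and
$\downarrow$ denote monotone, not necessarily strictly monotone, convergence
in $[-\infty,+\infty]$.}
\begin{equation}
\boxed{\ f\in\Gamma_0(X)\text{ of Legendre type},\qquad
U:=\inte\dom f\neq\varnothing.\ }
\end{equation}
That is, $f$ is differentiable and strictly convex on $U$, and
$\|\nabla f(z)\|\to+\infty$ whenever $z\in U$ approaches a boundary point of
$U$. Bregman \cite{Bre67} associated with $f$ the distance
\begin{equation}
D_f(x,y):=
\begin{cases}
f(x)-f(y)-\scal{\nabla f(y)}{x-y}, &\text{if } y\in U;\\
+\infty, &\text{otherwise.}
\end{cases}
\end{equation}
For $\theta\in\Gamma_0(X)$ and $\gamma\in\RPP$, the \emph{left} and
\emph{right Bregman--Moreau envelopes} are
\begin{equation}\label{e:env}
\overleftarrow{\env}{}^\gamma_\theta(y)
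 :=\inf_{z\in X}\Big(\theta(z)+\frac1\gamma D_f(z,y)\Big),
\qquad
\overrightarrow{\env}{}^\gamma_\theta(y)
 :=\inf_{z\in X}\Big(\theta(z)+\frac1\gamma D_f(y,z)\Big).
\end{equation}
The minimizers in \eqref{e:env} define the left and right \emph{proximity
operators} of $\gamma\theta$. When $\theta$ is the indicator function of a
closed convex set, they define the \emph{Bregman projectors} onto that set.
The kernel $f=\frac12\|\cdot\|^2$ gives back Moreau's constructions
\cite{Mor62}.

Bauschke, Combettes and Noll \cite{BCN06} considered both envelopes for
$\gamma=1$, and Kan and Song \cite{KS} studied the left one as
$\gamma\downarrow0$. The main results of Bauschke, Dao and Lindstrom
\cite{BDL18} cover both sides. They are Theorem~3.3 on $\gamma\downarrow0$ and
Theorem~3.5 on $\gamma\uparrow+\infty$, accompanied by Theorem~2.20 on
minimizers. Burachik, Dao and Lindstrom \cite[Section~4]{BuDL21} later extended
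the asymptotic theory to generalized Bregman distances. For supercoercive $f$,
Wang and Bauschke \cite[Proposition~2.3]{WB22} showed that the left envelope
converges to $\theta$ also at points of $U$ where $\theta$ is infinite.

In \cite{BDL18} the two limits have separate proofs. The first passes through a
boundedness estimate, an affine minorant of $\theta$ and a monotonicity result
quoted from \cite{Lan16}. The second passes through variational inequalities for
the proximity operators and the projectors, which on the right involve
$\nabla^2f$.

\emph{Our aim is to obtain all of these limits from one short comparison of
function values.} If $d$ is the distance term in \eqref{e:env}, then a proximal
point minimizes both
\begin{equation}
d+\gamma\theta\qquad\text{and}\qquad\theta+\gamma^{-1}d.
\end{equation}
So each limit concerns the minimizers of $g+th$ as $t\downarrow0$. The
comparison that handles such minimizers is not ours. It is the classical
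argument for penalty methods \cite{FM68}, \cite[Chapter~13]{LY08} and for
Attouch's viscosity selection principle \cite{Att96}, and we prove it in the
form we need. What we add is the reduction of both theorems to it, with
monotonicity established first so that it supplies all the required bounds.

Read literally, the two asymptotic theorems of \cite{BDL18} are false in some
cases. Two of the three limits in Theorem~3.3 can fail if
$\theta(y)=+\infty$, and the cluster point assertion of Theorem~3.5 fails if
$\overline U$ contains no minimizer of $\theta$. Outside these cases we prove
every assertion as stated. Within them we determine what happens instead
(Theorem~\ref{t:large} and Remark~\ref{r:exact}).

Section~\ref{s:basic} verifies the few facts about $D_f$ that we use and treats
minimizers (Theorem~\ref{t:min}). Section~\ref{s:asym} contains the penalty
lemma and the two limits (Theorems~\ref{t:small} and~\ref{t:large}).
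The counterexamples are in Section~\ref{s:ex}.

\section{Basic properties}\label{s:basic}

For the rest of the paper, fix
\begin{equation}
\boxed{\ \theta\in\Gamma_0(X)\text{ with }U\cap\dom\theta\neq\varnothing,
\qquad y\in U,\qquad
d:=D_f(\cdot,y)\ \text{ or }\ d:=D_f(y,\cdot).\ }
\end{equation}
We call the two choices of $d$ the \emph{left case} and the \emph{right case},
and write $\env^\gamma_\theta$ for the corresponding envelope. In the right case
we assume that $d$ is strictly convex on $U$ and coercive; these are
assumptions \textbf{A3} and \textbf{A4} of \cite{BDL18}. We do not need their
assumptions \textbf{A1} (twice continuous differentiability of $f$) and
\textbf{A2} (joint convexity of $D_f$).

We quote three textbook facts. First, if $u\in U$, $z\in\overline{U}=\cdom f$
and $0<s\le1$, then $(1-s)z+su\in U$ \cite[Theorems~6.1 and~6.3]{Roc70}. Second,
a function in $\Gamma_0(X)$ with one nonempty bounded lower level set is
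coercive \cite[Corollary~8.7.1]{Roc70}. Third, $\nabla f$ is continuous on $U$
\cite[Theorem~25.5]{Roc70}.

The following properties are standard (see \cite{BB97} and \cite{BCN06}); we
prove them to keep the argument self-contained.

\begin{lemma}\label{l:d}
In both cases, the following hold:
\begin{enumerate}
\item\label{l:d1} $d\ge0$, $d$ vanishes exactly at $y$, and
$U\subseteq\dom d\subseteq\overline U$.
\item\label{l:d2} $d(z)=o(\|z-y\|)$ as $z\to y$.
\item\label{l:d3} $d$ is lower semicontinuous, coercive, and strictly convex
on $U$.
\item\label{l:d4} $\alpha:=\inf\theta(\overline U)=\inf\theta(\dom d)
=\inf\theta(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:d1}: Convexity of $f$ gives $d\ge0=d(y)$. If $d(z)=0$, then $f$ is affine
on $[y,z]$, so $z=y$ by strict convexity near $y$. The domain of $d$ is
$\dom f$ or $U$.

\ref{l:d2}: For $z\in U$ we have
$d(z)\le D_f(z,y)+D_f(y,z)=\scal{\nabla f(z)-\nabla f(y)}{z-y}$.

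\ref{l:d3}: In the left case, $d$ is $f$ plus an affine function, and its level
set at height $0$ is $\{y\}$. In the right case, $d$ is continuous on $U$ and
infinite elsewhere, so it remains to see that $d$ blows up at the boundary of
$U$. Take a closed ball in $U$ with centre $y$ and radius $r>0$, and let
$\kappa$ be the maximum of $f-f(y)$ on it. For $z\in U$ and $\|u\|\le r$,
\[
0\le D_f(y+u,z)\le d(z)+\kappa-\scal{\nabla f(z)}{u}.
\]
Hence $d(z)\ge r\|\nabla f(z)\|-\kappa$, which tends to $+\infty$ at the
boundary.

\ref{l:d4}: For $z\in\overline U\cap\dom\theta$, $u\in U\cap\dom\theta$ and
$0<s\le1$, we have
$\inf\theta(U)\le\theta((1-s)z+su)\le(1-s)\theta(z)+s\theta(u)$.
Let $s\downarrow0$ and use \ref{l:d1}.
\end{proof}

The function $\theta+\gamma^{-1}d$ is proper and lower semicontinuous, so it has
a minimizer whenever it is coercive. We then let $p_\gamma$ be \emph{any}
minimizer. In particular, $p_\gamma$ may be the value at $y$ of the proximity
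operator of \cite{BDL18}; its uniqueness plays no role below. Writing
$e_\gamma:=\env^\gamma_\theta(y)$, we have $p_\gamma\in\overline U$ and
\begin{equation}\label{e:chain}
\alpha\le\theta(p_\gamma)\le\theta(p_\gamma)+\frac1\gamma d(p_\gamma)
=e_\gamma\le\theta(y).
\end{equation}

This chain already yields \cite[Theorem~2.20]{BDL18}, whose original proof uses
the convexity of the envelopes and formulas for their gradients.

\begin{theorem}[minimizers]\label{t:min}
Let $\gamma\in\RPP$ be such that $\theta+\gamma^{-1}d$ is coercive. Then the
following are equivalent:
\begin{enumerate}[label={\upshape(\alph*)}]
\item $y\in\argmin\theta$;
\item $p_\gamma=y$;
\item $y\in\argmin\env^\gamma_\theta$;
\item $\theta(p_\gamma)=\theta(y)$;
\item $e_\gamma=\theta(y)$.
\end{enumerate}
Hence, if the coercivity holds for every $y\in U$, then the fixed point set of
the proximity operator is
$U\cap\argmin\theta=U\cap\argmin\env^\gamma_\theta$. In the left case,
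$\argmin\env^\gamma_\theta\subseteq U$.
\end{theorem}

\begin{proof}
Since $D_f\geq0$ is infinite outside $\overline U\times\overline U$, we have
$\env^\gamma_\theta\ge\alpha$ on $X$. Also $\env^\gamma_\theta\le\theta$ on $U$.
By Lemma~\ref{l:d}\ref{l:d4}, (c) therefore says that $e_\gamma=\alpha$. The
implications (a)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(d)$\Rightarrow$(e)
can now be read off \eqref{e:chain}. If (e) holds, then $\theta(y)$ is finite,
and for $z\in\dom\theta$ and $s\downarrow0$, Lemma~\ref{l:d}\ref{l:d2} gives
\[
\theta(y)\le\big(\theta+\gamma^{-1}d\big)\big(y+s(z-y)\big)
\le\theta(y)+s\big(\theta(z)-\theta(y)\big)+o(s).
\]
Thus $\theta(y)\le\theta(z)$, which is (a). Finally, the left envelope is proper
only through its values on $U$: it is less than $+\infty$ on $U$ and equals
$+\infty$ elsewhere.
\end{proof}

\section{Asymptotic behaviour}\label{s:asym}

Both limits come from the next lemma, in which nothing is assumed to be convex.

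\begin{lemma}[penalty lemma]\label{l:pen}
Let $g,h\colon X\to\RX$ be lower semicontinuous, with $g$ coercive and
$\dom g\cap\dom h\neq\varnothing$. Let $\tau\in\RPP$ and suppose that $x_t$
minimizes $g+th$ for each $t\in\left]0,\tau\right]$. Set
\[
m:=\inf g(\dom h)\qquad\text{and}\qquad M:=\{z\in X\mid g(z)\le m\}.
\]
Then $(x_t)_{0<t\le\tau}$ is bounded. As $t$ decreases from $\tau$ to $0$, every
cluster point $q$ of $(x_t)$ is a minimizer of $h$ over $M$, and
\[
g(x_t)\downarrow m,\qquad h(x_t)\uparrow h(q).
\]
\end{lemma}

\begin{proof}
The values $g(x_t)$ and $h(x_t)$ are finite. For $s<t$, the minimality of $x_s$
and of $x_t$ gives
\[
s\big(h(x_s)-h(x_t)\big)\le g(x_t)-g(x_s)\le t\big(h(x_s)-h(x_t)\big).
\]
Hence $h(x_s)\ge h(x_t)$ and $g(x_s)\le g(x_t)$. In particular
$g(x_t)\le g(x_\tau)$, so $(x_t)$ is bounded. For $z\in\dom h$,
\begin{equation}\label{e:key}
m\le g(x_t)\le g(z)+t\big(h(z)-h(x_t)\big)\le g(z)+t\big(h(z)-h(x_\tau)\big).
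\end{equation}
Letting $t\downarrow0$ and taking the infimum over $z$ gives
$g(x_t)\downarrow m$. If also $z\in M$, the first two inequalities in
\eqref{e:key} give $h(x_t)\le h(z)$. By lower semicontinuity, $q\in M$ and
\[
h(q)\le\lim_{t\downarrow0}h(x_t)\le\inf h(M)\le h(q).\qedhere
\]
\end{proof}

Taking $(g,h)=(d,\theta)$ gives \cite[Theorem~3.3]{BDL18}, and
\cite[Proposition~3.2]{BDL18} along with it.

\begin{theorem}[small parameter]\label{t:small}
Suppose that $\theta+\mu^{-1}d$ is coercive for some $\mu\in\RPP$. Then, as
$\gamma\downarrow0$, the following hold:
\begin{enumerate}
\item\label{t:s1} $e_\gamma\uparrow\theta(y)$.
\item\label{t:s2} If $y\in\cdom\theta$, then $p_\gamma\to y$ and
$\theta(p_\gamma)\uparrow\theta(y)$.
\item\label{t:s3} If $y\in\dom\theta$, then $\gamma^{-1}d(p_\gamma)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $d\ge0$, the point $p_\gamma$ exists for $\gamma\le\mu$, and $e_\gamma$
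increases as $\gamma$ decreases. Apply Lemma~\ref{l:pen} with
$(g,h,t,\tau)=(d,\theta,\gamma,\mu)$.

If $m=0$, then $M=\{y\}$, so $p_\gamma\to y$ and
$\theta(p_\gamma)\uparrow\theta(y)$. Now \ref{t:s1} and \ref{t:s3} follow from
\eqref{e:chain}.

If $m>0$, then $y\notin\cdom\theta$ by Lemma~\ref{l:d}\ref{l:d2}, and
$e_\gamma\ge\theta(p_\mu)+m/\gamma\to+\infty=\theta(y)$.
\end{proof}

Taking $(g,h)=(\theta,d)$ gives \cite[Theorem~3.5]{BDL18}.

\begin{theorem}[large parameter]\label{t:large}
Suppose that $\theta$ is coercive, and let $C$ be the set of minimizers of
$\theta$ over $\overline U$. Then $(p_\gamma)_{\gamma\in\RPP}$ is bounded. As
$\gamma\uparrow+\infty$, we have $\theta(p_\gamma)\downarrow\alpha$, and every
cluster point of $(p_\gamma)$ is a minimizer of $d$ over $C$. In particular:
\begin{enumerate}
\item\label{t:l1} If $\overline U\cap\argmin\theta\neq\varnothing$, then all
cluster points lie in $\argmin\theta$. If in addition $\argmin\theta=\{q\}$,
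then $p_\gamma\to q$.
\item\label{t:l2} If $\argmin\theta\subseteq U$, then $p_\gamma$ converges to
the left (respectively, right) Bregman projection of $y$ onto $\argmin\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $d\ge0$, the point $p_\gamma$ exists for every $\gamma$. Lemma~\ref{l:pen}
with $(g,h,t,\tau)=(d,\theta,\gamma,1)$ bounds it for $\gamma\le1$. For
$\gamma\ge1$, apply the lemma with $(g,h,t,\tau)=(\theta,d,\gamma^{-1},1)$. Here
$m=\alpha$ by Lemma~\ref{l:d}\ref{l:d4}, so $C=M\cap\overline U$. As all cluster
points lie in $\overline U$, the main assertion follows.

\ref{t:l1}: In this case $C=\overline U\cap\argmin\theta$.

\ref{t:l2}: Now $C=\argmin\theta$ is a nonempty convex subset of $U$, on which
$d$ is strictly convex. So $d$ has only one minimizer over $C$, and this point
is by definition the Bregman projection.
\end{proof}

\begin{remark}[the domain conditions]\label{r:exact}
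The statements in \cite{BDL18} omit the conditions in
Theorem~\ref{t:small}\ref{t:s2}--\ref{t:s3} and
Theorem~\ref{t:large}\ref{t:l1}. Here is exactly when they remain true.
\begin{enumerate}
\item In the setting of Theorem~\ref{t:small}, let $y\in U$ be arbitrary.
Lemma~\ref{l:pen} gives $\theta(p_\gamma)\uparrow\theta(q)$ for every cluster
point $q$ as $\gamma\downarrow0$. So $\theta(p_\gamma)\uparrow\theta(y)$ if and
only if $\theta(q)=\theta(y)$. Next, for $2\gamma\le\mu$, testing $e_{2\gamma}$
with $p_\gamma$ and $e_\gamma$ with $p_{2\gamma}$ gives
\[
\gamma^{-1}d(p_\gamma)\le2(e_\gamma-e_{2\gamma})\le\gamma^{-1}d(p_{2\gamma}).
\]
So $\gamma^{-1}d(p_\gamma)\to0$ if and only if $e_\gamma-e_{2\gamma}\to0$. Both
criteria are met when $\theta(y)<+\infty$, which the proof in \cite{BDL18}
tacitly assumes.
\item The condition in Theorem~\ref{t:large}\ref{t:l1} is necessary, because
cluster points exist and lie in $\overline U$. The need to restrict $\theta$ to
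the domain of the distance is already visible in the large-parameter results of
\cite[Section~4]{BuDL21}, and it is a theme of \cite{TW25}.
\end{enumerate}
\end{remark}

\section{Examples}\label{s:ex}

We close by showing that none of the three conditions can be dropped. In these
examples $X=\RR$, and all the hypotheses of the relevant theorem of
\cite{BDL18} are satisfied.

\begin{example}[energy]
Let $f(z)=\frac12z^2$ and $y=0$, so that $d(z)=\frac12z^2$ in both cases.
\begin{enumerate}
\item Let $\theta$ be the indicator function of $\left[1,+\infty\right[$. Then
$p_\gamma=1$ for every $\gamma$. Hence $p_\gamma\not\to y$, and
$\theta(p_\gamma)=0$ although $\theta(y)=+\infty$. Moreover,
$\gamma^{-1}d(p_\gamma)\to+\infty$ as $\gamma\downarrow0$.
\item Let $\theta=-\ln$ on $\RPP$ and $\theta=+\infty$ elsewhere. Then
$p_\gamma=\sqrt\gamma$ and $\gamma^{-1}d(p_\gamma)=\frac12$ for every $\gamma$.
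So $\dom\theta$ cannot be replaced by its closure in
Theorem~\ref{t:small}\ref{t:s3}.
\end{enumerate}
\end{example}

\begin{example}[Boltzmann--Shannon entropy]
Let $f(z)=z\ln z-z$ on $\left[0,+\infty\right[$, with $f(0)=0$, so that
$U=\RPP$. The function $\theta(z)=|z+1|$ is coercive and
$\argmin\theta=\{-1\}$. For $y\in U$,
\[
p_\gamma=y\exp(-\gamma)\ \text{ in the left case},\qquad
p_\gamma=\frac{y}{1+\gamma}\ \text{ in the right case}.
\]
As $\gamma\uparrow+\infty$, both tend to $0$, which does not minimize $\theta$
over $X$. It does minimize $\theta$ over $\overline U$, in agreement with
Theorem~\ref{t:large}.
\end{example}

\end{document}
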